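\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\Delta}\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}\newcommand{\Strip}{\mathcal S}
\title{The DCCQ Coordinate Theorem:\\ From Positive Rays to One Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Y{\i}lmaz proved that the multinomial discrete complex complement quotient (DCCQ) map is a real-analytic diffeomorphism
\[
\Phi_m:\D_m^\circ\longrightarrow\Strip\times\R^{m-2},\qquad m\ge2,
\]
where $\D_m^\circ$ is the open probability simplex and $\Strip$ is the open critical strip. That proof proposes an inverse and checks it in both directions. We obtain the full theorem from one linear equation in one unknown: the log-ratios select a ray, and the remaining coordinate is an affine function along that ray. Injectivity, surjectivity, and analyticity of the inverse follow together, with no composition of maps to check. The use of rays is classical, and since the earlier proof is already short, the saving is modest.
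\end{abstract}

\section*{Notation at a glance}
Throughout, $m\ge2$, and ``analytic'' means real analytic.
\begin{center}\small
\renewcommand{\arraystretch}{1.18}
\begin{tabularx}{\linewidth}{@{}p{.2\linewidth}X@{}}
\toprule
Symbol & Meaning\\
\midrule
$\D_m^\circ$ & Vectors $\mathbf p=(p_0,\ldots,p_m)$ with positive entries and sum $1$.\\
$\Strip$ & The strip $\{s\in\C:0<\Re s<1\}$.\\
$\mathbf x$ & The last $m$ probabilities $(p_1,\ldots,p_m)$.\\
$|\mathbf x|$ & The sum of the entries of a positive vector $\mathbf x$.\\
$(\sigma,\mathbf u)$ & A target point in real form, with $\mathbf u=(u_1,\ldots,u_{m-1})$.\\
$\mathbf w,\ \lambda$ & The direction of a ray and the position along it.\\
\bottomrule
\end{tabularx}
\end{center}

\section{Introduction}
The multinomial DCCQ map
\begin{equation}\label{eq:map}
\Phi_m(\mathbf p)\coloneqq
\left(p_0+i\log\frac{p_1}{p_m},\ \log\frac{p_2}{p_m},\ldots,\log\frac{p_{m-1}}{p_m}\right),
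\qquad \mathbf p\in\D_m^\circ,
\end{equation}
records one probability and the log-ratios of the others; for $m=2$ only its first entry is present. Y{\i}lmaz introduced it in \cite{yilmaz} to extend the binary construction of \cite{binary}. The main result there, \cite[Theorem~3.2]{yilmaz}, says that $\Phi_m$ is a global analytic chart with image $\Strip\times\R^{m-2}$.

The simplest self-contained proof known to us is the original one. It displays a candidate inverse, checks that the candidate takes values in the simplex, and checks both compositions. The question considered here is how much of this verification is needed. Two observations replace it:
\begin{enumerate}
\item using $(p_1,\ldots,p_m)$ as variables builds in the normalization;
\item in these variables, fixing the log-ratios leaves a single unknown, in which $p_0$ is affine.
\end{enumerate}
The second observation is the familiar principle that a positive vector is determined by its shape and its size \cite{mosimann,aitchison}.

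Section~\ref{sec:real} rewrites the map, and Section~\ref{sec:chart} proves the theorem without using any cited result. The remaining sections compare the argument with earlier ones and record an extension.

\section{The DCCQ map in real coordinates}\label{sec:real}
Write $\mathbf p=(1-|\mathbf x|,\mathbf x)$. This affine parameterization identifies $\D_m^\circ$, with its usual analytic structure, with the open set
\[
\{\mathbf x\in\R_{>0}^m:|\mathbf x|<1\}.
\]
Writing $s=\sigma+iu_1$ identifies $\Strip\times\R^{m-2}$ with $(0,1)\times\R^{m-1}$. Formula \eqref{eq:map} becomes
\begin{equation}\label{eq:real}
\Phi_m(\mathbf x)=\left(1-|\mathbf x|,\ \log\frac{x_1}{x_m},\ldots,\log\frac{x_{m-1}}{x_m}\right).
\end{equation}
This expression is analytic on the whole orthant $\R_{>0}^m$, and its first entry lies in $(0,1)$ exactly when $\mathbf x\in\D_m^\circ$. We may therefore look for preimages in the whole orthant.

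\section{Positive rays and the simplex chart}\label{sec:chart}
\begin{theorem}[Full coordinate theorem; Y{\i}lmaz]\label{thm:main}
Let $m\ge2$. The map $\Phi_m:\D_m^\circ\to\Strip\times\R^{m-2}$, or in real form $\Phi_m:\D_m^\circ\to(0,1)\times\R^{m-1}$, is an analytic bijection with analytic inverse.
\end{theorem}
\begin{proof}
Fix a target point $(\sigma,\mathbf u)$ and put $\mathbf w\coloneqq(e^{u_1},\ldots,e^{u_{m-1}},1)$. A positive vector $\mathbf x$ satisfies $x_j/x_m=e^{u_j}$ for all $j<m$ if and only if $\mathbf x=\lambda\mathbf w$ for some $\lambda>0$. By \eqref{eq:real}, the equation $\Phi_m(\mathbf x)=(\sigma,\mathbf u)$ thus reduces to
\begin{equation}\label{eq:scalar}
\lambda\,|\mathbf w|=1-\sigma .
\end{equation}
Both $|\mathbf w|$ and $1-\sigma$ are positive analytic functions of $(\sigma,\mathbf u)$, and hence so is the unique solution $\lambda$, their quotient. Each target point therefore has exactly one preimage, $\lambda\mathbf w$, which depends analytically on it.
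\end{proof}

\begin{corollary}[Ternary case]
The map $\mathbf p\mapsto p_0+i\log(p_1/p_2)$ is an analytic diffeomorphism from $\D_2^\circ$ onto $\Strip$.
\end{corollary}
For example, $s=\frac14+i\log2$ selects the ray through $\mathbf w=(2,1)$. Equation \eqref{eq:scalar} reads $3\lambda=\frac34$, so $\mathbf p=(\frac14,\frac12,\frac14)$. Geometrically, the open triangle is swept out by the segments joining the vertex $p_0=1$ to the opposite side, and $\Phi_2$ maps each of them affinely onto a horizontal cross-section of the strip.

\section{Positioning, scope, and limitations}
\paragraph{Established ingredients.}
The separation of a positive vector into size and shape appears in Mosimann \cite{mosimann} and is basic to Aitchison's log-ratio analysis \cite{aitchison1982,aitchison}. Barcel\'o-Vidal and Mart\'in-Fern\'andez \cite{barcelo} develop that analysis on classes of proportional vectors. Rays also occur in \cite{yilmaz}, where they describe integer counts but do not enter the proof of the coordinate theorem.

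\paragraph{Comparison with the original proof.}
With $Z=1+\sum_{j=1}^{m-1}e^{u_j}$ and the convention $u_m=0$, the candidate inverse in \cite{yilmaz} is $p_0=\sigma$ and $p_j=(1-\sigma)e^{u_j}/Z$ for $1\le j\le m$. Besides positivity and analyticity, that proof asserts identities which, written out, are
\begin{align*}
&\text{normalization:}&&\sigma+\sum_{j=1}^m(1-\sigma)\frac{e^{u_j}}Z=1,\\
&\text{right inverse:}&&\log\frac{(1-\sigma)e^{u_j}/Z}{(1-\sigma)/Z}=u_j,\\
&\text{left inverse:}&&Z=\sum_{j=1}^m\frac{p_j}{p_m}=\frac{1-p_0}{p_m},
\qquad (1-p_0)\frac{p_j/p_m}{(1-p_0)/p_m}=p_j.
\end{align*}
None of these substitutions is made in Section~\ref{sec:chart}. Normalization holds by the choice of variables. The two inverse checks become the existence and uniqueness of the solution of \eqref{eq:scalar}, because the reduction to that equation is an equivalence.

\paragraph{Comparison with the standard routes.}
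One can also split $\D_m^\circ\cong(0,1)\times\D_{m-1}^\circ$ by conditioning and apply the additive log-ratio chart \cite{aitchison1982} to the second factor. This requires two diffeomorphisms, and proving the second already amounts to solving $\lambda|\mathbf w|=1$. Allowing the right-hand side $1-\sigma$ costs nothing and makes the first unnecessary.

Alternatively, as observed in \cite{yilmaz}, the tuple $(p_0,\mathbf u)$ is a mixed coordinate system for an exponential family; see \cite{bn} and \cite[Lemma~1]{colombi}. An appeal to that theory transfers the work to a harder theorem.

\paragraph{Claims not made.}
Neither the theorem nor the ray principle is new. The inverse obtained here is necessarily the one in \cite{yilmaz}, with $|\mathbf w|=Z$, so the two proofs rest on the same elementary algebra. Their printed lengths are also similar, since \cite{yilmaz} leaves the substitutions to the reader. The simplification lies in the number of facts that a line-by-line check must establish.

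\section{Discussion and an extension}
The argument needs no advance formula for the inverse, and \eqref{eq:scalar} uses only $\sigma<1$. It therefore extends to the whole orthant and to nonlinear normalizations.

\begin{proposition}[Polynomial normalization]
Let $G$ be a nonzero polynomial in $m$ variables with nonnegative coefficients and $G(\mathbf0)=0$. With $G(\mathbf x)$ in place of $|\mathbf x|$, formula \eqref{eq:real} defines an analytic diffeomorphism $\R_{>0}^m\to(-\infty,1)\times\R^{m-1}$.
\end{proposition}
\begin{proof}
The map is analytic, and \eqref{eq:scalar} becomes $G(\lambda\mathbf w)=1-\sigma$. For $\lambda>0$ the left side increases from $0$ to $\infty$ with positive derivative, so there is exactly one positive root, and it is simple. By the analytic implicit function theorem \cite{krantz}, a simple root of an equation that is jointly analytic in its unknown and its parameters is locally an analytic function of the parameters. Hence the unique preimage $\lambda\mathbf w$ is analytic in $(\sigma,\mathbf u)$.
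\end{proof}
For $G(\mathbf x)=|\mathbf x|$, this exhibits the strip chart as the part $p_0>0$ of a chart with image $\{\Re s<1\}\times\R^{m-2}$.

\section{Conclusion}
The log-ratios in $\Phi_m$ determine a positive ray, and $p_0$ determines one point on it. In every dimension, the coordinate theorem comes down to dividing $1-\sigma$ by the positive number $|\mathbf w|$.

\section*{Declaration of generative AI use}
This note was written by Claude, an AI system developed by Anthropic.

\begin{thebibliography}{9}
\bibitem{yilmaz} Y.~K. Y{\i}lmaz, \emph{Generalized DCCQ: From Binary Quotients to Multinomial Simplex Geometry and Critical-Strip Coordinates}, arXiv:2609.17899 (2026).
\bibitem{binary} Y.~K. Y{\i}lmaz, \emph{DCCQ: From Ordered Bernoulli Levels to Critical-Line Geometry: Integer Quantization, Bernoulli Residual Phase, and Prime-Power Spectra}, arXiv:2609.03801 (2026).
\bibitem{mosimann} J.~E. Mosimann, Size allometry: size and shape variables with characterizations of the lognormal and generalized gamma distributions, \emph{J. Amer. Statist. Assoc.} \textbf{65} (1970), 930--945.
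\bibitem{aitchison} J. Aitchison, \emph{The Statistical Analysis of Compositional Data}, Chapman \& Hall, 1986.
\bibitem{aitchison1982} J. Aitchison, The statistical analysis of compositional data, \emph{J. Roy. Statist. Soc. Ser. B} \textbf{44} (1982), 139--160.
\bibitem{barcelo} C. Barcel\'o-Vidal and J.~A. Mart\'in-Fern\'andez, The mathematics of compositional analysis, \emph{Austrian J. Statist.} \textbf{45}(4) (2016), 57--71.
\bibitem{bn} O. Barndorff-Nielsen, \emph{Information and Exponential Families in Statistical Theory}, Wiley, 1978.
\bibitem{colombi} R. Colombi and A. Forcina, \emph{A class of smooth models satisfying marginal and context specific conditional independencies}, arXiv:1210.8050 (2012).
\bibitem{krantz} S.~G. Krantz and H.~R. Parks, \emph{A Primer of Real Analytic Functions}, 2nd ed., Birkh\"auser, 2002.
\end{thebibliography}
\end{document}
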